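# On the Atoms of Dirichlet-Laplace Posteriors

Claude

*Autonomous unpublished manuscript*

## Sugli Atomi delle Leggi Finali Dirichlet-Laplace

**Abstract** The kinks of a Laplace mixture are the atoms of its mixing distribution. We ask whether a Dirichlet-Laplace posterior learns them, when the scale is known and the base density is bounded away from 0 and ∞ on a compact interval. Without measurement error it does, for every mixing distribution on the interior of that interval: each true atom is matched by a single posterior atom. With Laplace, Gaussian or other sufficiently regular errors it need not. There are mixing distributions arbitrarily close to a point mass whose main atom is cut by the posterior into two equal halves, along a sequence of sample sizes.

**Abstract** *I punti angolosi di un miscuglio di Laplace sono gli atomi della distribuzione misturante. Ci si chiede se la legge finale li individui, con scala nota e densità di base compresa tra due costanti positive su un intervallo compatto. Senza errore di misura ciò accade per ogni distribuzione misturante sull'interno dell'intervallo. Con errori sufficientemente regolari, ad esempio di Laplace o gaussiani, un atomo può invece essere diviso in due metà uguali lungo una successione di numerosità campionarie.*

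**Key words:** atoms, clustering, deconvolution, Dirichlet-Laplace mixtures, posterior consistency

## 1 Introduction

We study what a Bayesian deconvolution procedure learns about the *atoms* of a mixing distribution. The data $Y^{(n)}:=(Y_1,\ldots,Y_n)$ are iid copies of

$$Y=X+\varepsilon,$$

where $\varepsilon$ is independent of $X$ and has a known law, possibly degenerate at zero. The density of $X$ is $f_{G_0}$, where $f_G:=G*\psi$ and $\psi(x):=e^{-|x|}/2$. The scale of the kernel is known, and units are chosen to make it one.

The slope of $f_G$ drops by $G\{x\}$ at $x$, so atoms are kinks. They also govern the approximation error behind the inversion inequality of Scricciolo [14]. Lemma 1 of that paper, which goes back to [15], gives the exact asymptotic smoothing bias of a density whose Fourier transform decreases algebraically. For mixtures it is used there as an upper bound. The exact constant for $f_G$ contains the factor

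$$S(G):=\sum_x G\{x\}^2,$$

see Remark 1. Since every draw from a Dirichlet process is purely atomic, it is natural to ask whether the posterior gets this constant right and, more generally, whether its atoms are those of $G_0$.

Contraction rates do not answer the question. Those for densities and in Wasserstein metrics [5, 10, 13, 14], and local ones for the masses of blocks [17], cannot tell one atom from two nearby atoms of half the mass. The individual components have been studied for data from a *finite* mixture. In that case the number of clusters is inconsistent under a fixed Dirichlet prior [9], although a prior on the concentration parameter can repair this [2]. Overfitted finite models empty their extra components under suitable priors [12]. The closest work is [1], on the adaptation of the Dirichlet posterior of the mixing measure to a finite truth. We know of no such result for a general $G_0$, whose atoms may be surrounded by a continuous, singular or infinitely atomic part.

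In Sect. 2 we show that, without error, the atoms are recovered for every $G_0$ in the interior of the prior support. We then show that this fails for a class of errors containing the Laplace and Gaussian laws. Sect. 3 discusses what remains open, and the proofs are in the Appendix.

## 2 Results

The prior on $G$ is the Dirichlet process $\mathfrak D_\gamma$. Throughout, $\gamma$ is a finite measure on $[-a,a]$ with total mass $A$ and a Lebesgue density bounded away from $0$ and $\infty$. The posterior is $\Pi(\cdot\mid Y^{(n)})$. An event holds *with high probability* (whp) if its posterior probability tends to one in probability. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that do not depend on $n$, and $\hat h(t):=\int e^{itx}h(x)\,dx$. Let $w_1(G)\ge w_2(G)\ge\cdots$ be the masses of the atoms of $G$, padded with zeros.

**Definition 1.** The posterior *recovers the atoms* of $G_0$ if, for every $\xi>0$, whp $\sup_j|w_j(G)-w_j(G_0)|\le\xi$.

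Since $|S(G)-S(G_0)|\le2\sup_j|w_j(G)-w_j(G_0)|$, this implies consistency for $S(G_0)$. Together with weak consistency, it gives consistency in the weak atomic topology of [4].

*Remark 1.* Let $h\in L^1(\mathbb R)$ be such that $g(t):=|1-\hat h(t)|^2/t^4$ is integrable, and put $h_b:=h(\cdot/b)/b$. Then

$$\lim_{b\to0}b^{-3}\|f_G-f_G*h_b\|_2^2=\frac{S(G)}{2\pi}\int g(t)\,dt .$$

Indeed, by Plancherel's identity the expression on the left is $(2\pi)^{-1}\int g(t)|\hat G(t/b)|^2dt+o(1)$. This integral equals $\iint\hat g((x-y)/b)\,dG(x)\,dG(y)$, which tends to $\hat g(0)S(G)$, as in Wiener's theorem.

Put $\rho_n:=(\log n/n)^{1/3}$.

**Proposition 1.** *Let $\varepsilon=0$, and let $G_0$ be any probability distribution on $(-a,a)$.*

*(i) Let $x_0$ be an atom of $G_0$ and let $\xi>0$. For every sufficiently large constant $M$, whp the heaviest atom of $G$ in $[x_0-M\rho_n,\,x_0+M\rho_n]$ has mass within $\xi$ of $G_0\{x_0\}$, and the remaining $G$-mass of this interval is at most $n^{-1/3+\xi}$.*

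*(ii) The posterior recovers the atoms of $G_0$. In particular, it is consistent for $S(G_0)$.*

The result follows from Lemmas 1–3. Nothing is assumed about how the rest of $G_0$ accumulates at $x_0$.

Now let the error have a density $f_\varepsilon$. Put $k:=\psi*f_\varepsilon$ and $\|g\|_k^2:=\int g^2/k$.

**Definition 2.** For $0<\eta\le1$, the density $f_\varepsilon$ is *$\eta$-regular* if it has moments of all orders, is absolutely continuous, and

$$\|f_\varepsilon'\|_k<\infty,\qquad \|f_\varepsilon'(\cdot-x)-f_\varepsilon'\|_k\lesssim|x|^\eta\quad\text{for }|x|\le1 .$$

*Remark 2.* Examples of $\eta$-regular densities are:

- Laplace densities of any scale, with $\eta=1/2$, because $k\gtrsim f_\varepsilon$;
- Gaussian densities, with $\eta=1$, because $k(y)\gtrsim e^{-|y|}$;
- compactly supported densities with $|\hat f_\varepsilon(t)|\lesssim|t|^{-\alpha}$ for some $\alpha>3/2$, with any $\eta\le1$ smaller than $\alpha-3/2$, by Plancherel's identity.

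**Proposition 2.** *Let $f_\varepsilon$ be $\eta$-regular, and fix $0<\kappa<2\eta$ and $2/3\le w<1$. There are a purely atomic distribution $G_0$ on $(-a,a)$, with*

$$G_0\{0\}\ge w,\qquad G_0(\{x:0<|x|\le r\})\lesssim r^\kappa\quad(r>0),$$

*and sample sizes $n_j\to\infty$ with the following property. For every $\xi>0$, whp along $(n_j)$, $G$ has two distinct atoms in $[-\xi,\xi]$ whose masses are both within $\xi$ of $G_0\{0\}/2$. In particular, the posterior does not recover the atoms of $G_0$ and is inconsistent for $S(G_0)$.*

The result follows from Lemma 4. For $w$ close to one, $S(G_0)$ is close to $1$, whereas along $(n_j)$ the posterior places $S(G)$ close to $1/2$.

*Remark 3.* Both propositions can be read as statements about clustering. Given latent cluster sizes $N_1,\ldots,N_l$, the masses of the corresponding atoms of $G$ and the remaining mass are Dirichlet$(N_1,\ldots,N_l,A)$. Their expected squared Euclidean distance from $(N_1/n,\ldots,N_l/n,0)$ is $O(1/n)$. Hence the ranked cluster proportions have the same limits as the $w_j(G)$.

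*Remark 4.* The failure is not caused by a lack of information. Suppose that $\hat f_\varepsilon$ has no zeros, as for Laplace or Gaussian errors, and let $\phi_n$ be the empirical characteristic function. Let $T_n\to\infty$ so slowly that $\sqrt n\min_{|t|\le T_n}|\hat k(t)|\to\infty$. By Wiener's theorem, $(2T_n)^{-1}\int_{-T_n}^{T_n}|\phi_n/\hat k|^2$ is consistent for $S(G_0)$ at every $G_0$.

## 3 Final remarks

Both results come from the price that the prior charges for an additional nearby atom. Without error, the likelihood gains too little from a split to pay that price. With a regular error, there are sample sizes at which the data determine three moments of the mass near an atom but not its finer structure. The cheapest fit is then the two-point Gauss quadrature, which cuts a symmetric cluster in half.

Errors of intermediate smoothness, such as uniform or exponential ones, are covered by neither proposition. The degree $3/2$ in Remark 2 is the point at which the third moment starts to act smoothly on the likelihood, but we have not proved that it is the threshold for recovery. Nor do we know whether the posterior can fail for all large $n$, rather than along a subsequence.

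## Appendix

Let $\Gamma=\sum_iw_i\delta_{\theta_i}$ be the gamma process, whose points $(w_i,\theta_i)$ form a Poisson process with intensity $w^{-1}e^{-w}dw\,\gamma(d\theta)$. We use the following standard facts [6, 8].

- The total mass $|\Gamma|$ is Gamma$(A,1)$ and is independent of $\Gamma/|\Gamma|\sim\mathfrak D_\gamma$.
- Restrictions of $\Gamma$ to disjoint sets are independent, and $\mathbb Ee^{-\int p\,d\Gamma}=e^{-\int\log(1+p)\,d\gamma}$ for $p\ge0$.
- (Mecke formula.) For a Poisson process $\mathcal X$ with intensity $\Lambda$ and $\varphi\ge0$, the sum of $\varphi(x_1,\ldots,x_N,\mathcal X\setminus\{x_1,\ldots,x_N\})$ over tuples of distinct points has mean $\int\mathbb E\varphi(x_1,\ldots,x_N,\mathcal X)\,d\Lambda^N$.

### Observations without error

Put $L(\Gamma):=\sum_i\log f_\Gamma(Y_i)-n|\Gamma|$, and let $\Pi_n$ have density proportional to $e^L$ with respect to the law of $\Gamma$. Under $\Pi_n$, the measure $\Gamma/|\Gamma|$ has the posterior law, and $|\Gamma|$ is an independent gamma variable with shape $n+A$ and rate $n+1$. We work under $\Pi_n$ and write $\rho=\rho_n$.

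With $s=e^{2y}$, define

$$\Phi_\Gamma(s):=e^yf_\Gamma(y)=\frac12\int\min(s,e^{2\theta})\,e^{-\theta}\,d\Gamma(\theta).$$

Let $K:=[e^{-2a},e^{2a}]$. The map $\Gamma\mapsto\Phi_\Gamma$ identifies the finite measures on $[-a,a]$ with the cone $\mathcal C$ of nondecreasing concave functions on $[0,\infty)$ that vanish at $0$, are linear to the left of $K$ and are constant to its right. An atom $w\delta_\theta$ becomes a kink of size $we^{-\theta}/2$ at $e^{2\theta}$. The ratio of two nonzero elements of $\mathcal C$ is constant on each side of $K$.

Write $\Phi=\Phi_\Gamma$, $\Phi_0=\Phi_{G_0}$ and $\lambda(ds)=ds/(2s^{3/2})$. Let $P_n$ be the empirical law of the $e^{2Y_i}$, whose common law is $P_0=\Phi_0\lambda$. Up to an additive constant, $L(\Phi)=nP_n\log\Phi-n\int\Phi\,d\lambda$. If $g=\log(\tilde\Phi/\Phi)$, then $\tilde\Phi-\Phi\le\tilde\Phi g$, so

$$L(\tilde\Phi)-L(\Phi)\ge n(P_n-P_0)g+n\int(\Phi_0-\tilde\Phi)\,g\,d\lambda. \tag{1}$$

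Call a bounded function $g\ge0$ *unimodal* if its superlevel sets are intervals. Apply Bernstein's inequality to the intervals between the $j/n$-quantiles of $P_0$. With probability tending to one, it gives $|P_n(J)-P_0(J)|\lesssim(P_0(J)\rho^3)^{1/2}+\rho^3$ for all intervals $J$. Integrating over levels, we get

$$|(P_n-P_0)g|\le tP_0g+C\rho^3\|g\|_\infty/t\qquad\text{for all unimodal }g\text{ and }0<t\le1. \tag{2}$$

Let $c_0:=e^{-2a}/2$. Call $\tilde\Gamma$ a *modification* of $\Gamma$ if $c_0\le|\tilde\Gamma|\le2$ and there is a closed interval outside which $\tilde\Gamma=\Gamma$ and inside which $\tilde\Gamma$ consists of at most three atoms.

**Lemma 1.** *There is a constant $C$ such that, for large $n$ and every sample, with $\Pi_n$-probability at least $1-1/n$, all modifications satisfy $L(\tilde\Gamma)\le L(\Gamma)+C\log n$.*

*Proof.* Divide $[-a,a]$ into $n^2$ equal cells. Moving mass by at most $x$ changes $f_\Gamma$ by a factor between $e^{-x}$ and $e^x$, and $e^{-a}|\Gamma|\psi\le f_\Gamma\le e^a|\Gamma|\psi$. Therefore, for measures of mass at least $c_0/2$, moving mass within cells and adding or removing mass $O(n^{-2})$ changes $L$ by at most $1$.

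Consider the pairs $(I,\nu)$ in which $I$ is a union of consecutive cells and $\nu$ has at most five atoms, at midpoints of cells of $I$, with masses in $n^{-2}\mathbb N\cap(0,2]$. There are $n^{O(1)}$ such pairs. Put $L^*:=L(\Gamma|_{I^c}+\nu)$. Given a modification, enlarge its interval to a union of cells, move the mass in that union to the midpoints and round down. The two extra atoms account for the end cells. This produces a pair with $L(\tilde\Gamma)\le L^*+1$ and $\Gamma(I^c)+|\nu|\ge c_0/2$.

Now fix a pair. Let $B$ be the event that each cell charged by $\nu$ has $\Gamma$-mass between its $\nu$-mass and that number plus $n^{-2}$, while the rest of $I$ has $\Gamma$-mass at most $n^{-2}$. These masses are independent gamma variables, and the cells have shape parameters of order $n^{-2}$. So $B$ has prior probability at least $n^{-C'}$.

Condition on $\Gamma|_{I^c}$, with $\Gamma(I^c)+|\nu|\ge c_0/2$. Since $L\ge L^*-1$ on $B$, the conditional $\Pi_n$-probability of $\{L\le L^*-x\}$ is at most $e^{1-x}n^{C'}$. Take $x$ to be a large multiple of $\log n$ and sum over the pairs. □

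Fix an atom $x_0$ of $G_0$ and put $s_0:=e^{2x_0}$, an interior point of $K$. Let $b_->b_+$ be the left and right slopes of $\Phi_0$ at $s_0$. The next proof compares $\Phi$ with concave perturbations, an idea used for least squares estimators in [3].

**Lemma 2.** *There is a constant $C$ such that, for every $\tau\in(0,1)$ and some $r_\tau>0$, whp:*

*(a) all slopes of $\Phi$ on $[s_0-2r_\tau,s_0+2r_\tau]$ lie in $[b_+-\tau,\,b_-+\tau]$;*

*(b) $\Phi\le\Phi_0+C\tau^{1/3}\rho$ on $[s_0-r_\tau,s_0+r_\tau]$;*

*(c) $\Phi(s_0)\ge\Phi_0(s_0)-C\rho$.*

*Proof.* Theorem 1 of [5] states that, for this prior and any $G_0$ on $[-a,a]$, the posterior contracts to $G_0$ in Wasserstein distance. Hence $\Phi/\Phi_0\to1$ uniformly in probability, and (a) follows by concavity. We may assume that $1/2\le\Phi/\Phi_0\le2$, and that (2) and the conclusion of Lemma 1 hold. All elements of $\mathcal C$ used below are then uniformly Lipschitz and bounded away from $0$ and $\infty$ on $K$.

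*Upper bounds.* Suppose that $\Phi(s_1)=(1+2t)\Phi_0(s_1)$, with $s_1\in K$ and $t>0$. Let $T\in\mathcal C$ coincide on $K$ with a supporting line of $\Phi_0$ at $s_1$, so that $T\ge\Phi_0$ everywhere. Put

$$\tilde\Phi:=\min\{\Phi,(1+t)T\},\qquad g:=\log(\Phi/\tilde\Phi),\qquad J:=K\cap\{g>0\}.$$

Then $\tilde\Phi$ is a modification, $g$ is unimodal, and $\tilde\Phi\ge(1+t)\Phi_0$ wherever $g>0$. On the interval $J$, the function $g$ is comparable to the concave function $\Phi-\tilde\Phi$, so $P_0g\gtrsim|J|\,\|g\|_\infty$. By (1), applied to $-g$, and (2),

$$L(\tilde\Phi)-L(\Phi)\ge n\|g\|_\infty\,(ct|J|-C\rho^3/t).$$

Since $\|g\|_\infty\gtrsim t$ and $\log n=n\rho^3$, Lemma 1 gives

$$t^2|J|\lesssim\rho^3. \tag{3}$$

The Lipschitz function $\Phi-(1+t)T$ equals $t\Phi_0(s_1)$ at $s_1$, so $|J|\gtrsim t$. Thus $t\lesssim\rho$, that is,

$$\Phi\le(1+C_1\rho)\Phi_0\quad\text{everywhere}. \tag{4}$$

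If $s_0\le s_1\le s_0+r_\tau$, choose the supporting line with slope at most $b_+$. By (a) and $t\lesssim\rho$, the slopes of $\Phi-(1+t)T$ on $[s_1,s_1+r_\tau]$ are at least $-2\tau$ for large $n$. Hence $|J|\gtrsim t/\tau$, and (3) gives $t\lesssim\tau^{1/3}\rho$. To the left of $s_0$, use a line with slope at least $b_-$ and the interval $[s_1-r_\tau,s_1]$. This proves (b).

*Lower bound.* Suppose that $\Phi(s_0)=(1-2t)\Phi_0(s_0)$ with $t\ge C_2\rho$, where $C_2$ is large. Let $\tilde\Phi$ be the least nondecreasing concave majorant of $\Phi$ with value $(1-t)\Phi_0(s_0)$ at $s_0$. It differs from $\Phi$ on two line segments that meet at $s_0$. The left one ends in $K$ or at the origin, and the right one ends in $K$ or is a horizontal half-line. So $\tilde\Phi\in\mathcal C$. By minimality $\tilde\Phi$ also satisfies (4), and it is a modification.

Put $g:=\log(\tilde\Phi/\Phi)$. For $c>1$, the function $\tilde\Phi-c\Phi$ is convex on each segment. It is nonpositive at a finite outer end, and nonincreasing on a horizontal half-line. Thus every nonempty superlevel set $J$ of $g$ is an interval containing $s_0$.

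Let $J'$ be obtained by shrinking $J\cap K$ towards $s_0$ by the factor $1/2$. Since $s_0$ is interior to $K$, we have $P_0(J')\gtrsim P_0(J)$. On each segment, $\Phi_0-\tilde\Phi$ is concave, equals $t\Phi_0(s_0)$ at $s_0$ and is at least $-C_1\rho\Phi_0$. It is therefore $\gtrsim t$ on $J'$, and $\int_J(\Phi_0-\tilde\Phi)\,d\lambda\gtrsim tP_0(J)$ when $C_2$ is large. Integrating over levels gives

$$\int(\Phi_0-\tilde\Phi)g\,d\lambda\gtrsim tP_0g.$$

Also $\|g\|_\infty=g(s_0)\gtrsim t$, and $P_0g\gtrsim\|g\|_\infty^2$ because $g$ is Lipschitz on $K$. By (1) and (2),

$$L(\tilde\Phi)-L(\Phi)\ge n\|g\|_\infty\,(ct^2-C\rho^3/t).$$

Lemma 1 forces $t\lesssim\rho$, which proves (c). □

Let $I$ be the image of $[x_0-M\rho,x_0+M\rho]$ under $x\mapsto e^{2x}$, with $M\ge1$ fixed. Denote by $(m_i,s_i)$ the sizes and positions of the kinks of $\Phi$. The next proof uses a merging move of the kind familiar for Poisson-Dirichlet weights [11].

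**Lemma 3.** *For every $\xi>0$, whp*

$$Z:=\sum_{i\ne j:\ s_i,s_j\in I}m_im_j\le n^{-1/3+\xi}.$$

*Proof.* Let $\mathcal G$ be the set where $1/2\le\Phi/\Phi_0\le2$ and (a) and (b) of Lemma 2 hold, for a $\tau$ chosen below. Take $\Phi\in\mathcal G$ and replace two kinks $(m,s)$ and $(m',s')$ in $I$ by the single kink

$$\bar m=m+m',\qquad\bar s=(ms+m's')/\bar m .$$

The resulting function $\tilde\Phi$ exceeds $\Phi$ by a tent function supported in $I$, of height $\lesssim M\rho$. As in the last proof, $g=\log(\tilde\Phi/\Phi)$ is unimodal.

The slopes of $\tilde\Phi$ on $I$ still lie in $[b_+-\tau,b_-+\tau]$, and $\tilde\Phi=\Phi$ at the endpoints of $I$, where (b) applies. The slopes of $\Phi_0$ are at most $b_+$ to the right of $s_0$ and at least $b_-$ to its left. Integrating from each endpoint towards $s_0$ gives

$$\tilde\Phi\le\Phi_0+C(\tau^{1/3}+\tau M)\rho\quad\text{on }I.$$

Condition on the number of observations in $I$ and use the Dvoretzky-Kiefer-Wolfowitz inequality. The supremum of $|P_n(J)-P_0(J)|$ over intervals $J\subset I$ is $O_P((\rho/n)^{1/2})=o_P(\rho^2)$. Hence $n|(P_n-P_0)g|=o_P(\log n)$, uniformly over these functions $g$. By (1),

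$$L(\tilde\Phi)-L(\Phi)\ge-\{CM^2(\tau^{1/3}+\tau M)+o_P(1)\}\log n .$$

Choose $\tau$ so that, with probability tending to one, the right-hand side is at least $-(\xi/2)\log n$.

Fix such a sample, and let $\mathbb E$ denote prior expectation. The total size of the kinks is $\Phi'(0)$. It is unchanged by merging and is at most $e^a$ on $\mathcal G$. Put $W(\Phi):=e^{L(\Phi)}1\{\Phi'(0)\le e^a\}$, and write $\Phi\oplus(m,s)$ for $\Phi$ with one more kink. Under the prior, the kinks form a Poisson process whose intensity is comparable to $dm\,ds/m$ on $(0,e^a]\times K$. The Mecke formula gives

$$\mathbb E[e^L1_{\mathcal G}Z]\lesssim n^{\xi/2}\int_{I^2}\int_{(0,\infty)^2}\mathbb EW(\Phi\oplus(\bar m,\bar s))\,dm\,dm'\,ds\,ds' .$$

Write $m=u\bar m$, and assume by symmetry that $u\ge1/2$. Then $dm\,dm'=\bar m\,d\bar m\,du$, and $ds\le2\,d\bar s$ for fixed $u$ and $s'$. Integrating out $u$ and $s'$, and applying the Mecke formula once more, bounds the integral by a constant times

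$$|I|\int_I\int_0^\infty\bar m\,\mathbb EW(\Phi\oplus(\bar m,\bar s))\,d\bar m\,d\bar s\ \lesssim\ |I|\,\mathbb E\Big[W(\Phi)\sum_im_i^2\Big]\ \lesssim\ |I|\,\mathbb Ee^L .$$

So the $\Pi_n$-mean of $1_{\mathcal G}Z$ is $O(n^{\xi/2}\rho)$, and Markov's inequality completes the proof. □

*Proof of Proposition 1.* We may assume that $\xi<1/3$. Compare the slopes of $\Phi$ at the ends of $I$ with its chords from $s_0$. By (b) and (c) of Lemma 2, the slope at the right end is at most $b_++C/M$, and the slope at the left end is at least $b_--C/M$. Together with (a), this shows that whp the total size $m_I$ of the kinks in $I$ satisfies

$$b_--b_+-2C/M\le m_I\le b_--b_++2\tau .$$

Here $b_--b_+=G_0\{x_0\}e^{-x_0}/2$, the constant $C$ does not depend on $M$, and $\tau$ is arbitrarily small.

If $m^*$ is the largest kink in $I$, then $Z\ge m_I(m_I-m^*)$. For large $M$, Lemma 3 with $\xi/2$ gives $m_I-m^*\lesssim n^{-1/3+\xi/2}$. Converting kinks back to atoms and using $|\Gamma|\to1$ proves (i).

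For (ii), apply (i), with an arbitrarily small tolerance, to the finitely many atoms of $G_0$ of mass at least $\xi$. Remove these atoms from $G_0$ and their matches from $G$. By weak consistency, the two remainders are whp arbitrarily close in the weak topology. The mass of the largest atom is upper semicontinuous in that topology, so whp the remainder of $G$ has no atom heavier than $2\xi$. As $\xi$ is arbitrary, (ii) follows. □

### Observations with error

The density of $Y$ is now $q_G:=G*k$. Since $|k'|\le k$, we have $q_G\asymp k$ uniformly in $G$, and $\|g(\cdot-x)\|_k\le e^{|x|/2}\|g\|_k$ for every $g$. Moreover, $k''=\psi'*f_\varepsilon'$ and $k'''=k'-f_\varepsilon'$. Minkowski's inequality and Definition 2 show that $k'$, $k''$ and $k'''$ have finite norms, and that $k'''$ is $\eta$-Hölder under translations. Taylor's formula gives

$$\Big\|k(\cdot-x)-\sum_{j=0}^3\frac{(-x)^j}{j!}k^{(j)}\Big\|_k\lesssim|x|^{3+\eta},\qquad|x|\le1. \tag{5}$$

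Moment matching and Gauss quadrature, used in the next lemma, are standard tools for finite mixtures [7, 16].

**Lemma 4.** *Let $f_\varepsilon$ be $\eta$-regular and $0<\kappa<2\eta$. Let $H$ be a finitely supported distribution on $(-a,a)$ with $\omega:=H\{0\}>0$. Put*

$$r:=n^{-1/(6+2\eta+2\kappa)},\qquad m:=r^\kappa,\qquad H_n:=H+\frac m2(\delta_{-r}+\delta_r-2\delta_0).$$

*If $Y^{(n)}$ is drawn from $q_{H_n}$, then, for every $\xi>0$, whp $G$ has two distinct atoms in $[-\xi,\xi]$ with masses within $\xi$ of $\omega/2$.*

*Proof.* Constants may depend on $H$. Let $z_1,\ldots,z_J$ be the nonzero atoms of $H$, and put

$$N:=J+2,\qquad v:=n^{-1/2},\qquad d:=r\sqrt{m/\omega},\qquad H^*:=H+\frac\omega2(\delta_{-d}+\delta_d-2\delta_0).$$

Then $mr^{3+\eta}=v$ and $d^3\asymp vn^\zeta$, where $\zeta:=(\eta-\kappa/2)/(6+2\eta+2\kappa)\in(0,1/8)$. The measures $H_n$ and $H^*$ have the same moments up to order three. By (5), $\|q_{H_n}-q_{H^*}\|_k\lesssim v$. Their moments of any fixed higher order differ by $O(mr^4)=O(v)$.

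*Step 1: the denominator.* In the stick-breaking representation of $G$, the first $N$ weights have joint density at least $A^NR^{A-1}$, where $R$ is one minus their sum. Their locations are iid with law $\gamma/A$.

Require that $R\le v$, and that $J$ of these atoms match the nonzero atoms of $H$ to within $v$, in both mass and position. Describe the other two, after normalization, by their proportions $(u,1-u)$, their mean $\mu$ and their distance $\Delta$. Require that

$$|\mu|\le v,\qquad|u-1/2|\le v/d^3,\qquad|u(1-u)\Delta^2-d^2|\le v .$$

The last condition confines $\Delta$ to an interval of length comparable to $v/d$. The prior probability of all these requirements is therefore at least a constant times

$$v^A\cdot v^{2J}\cdot v\cdot\frac v{d^3}\cdot\frac vd=v^{2N-1+A}d^{-4}=:\pi_n .$$

On this event, the first three moments of the normalized pair are $O(v)$, $d^2+O(v)$ and $O(v)$. So (5) gives $\|q_G-q_{H_n}\|_k\lesssim v$. The likelihood ratios are bounded above and below, and hence $\log(q_G/q_{H_n})(Y_1)$ has mean and variance $O(1/n)$. By the inequalities of Jensen and Chebyshev, with probability tending to one,

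$$\int\prod_i\frac{q_G}{q_{H_n}}(Y_i)\,d\Pi(G)\ge\frac{\pi_n}{\log n}. \tag{6}$$

Since each likelihood ratio has mean one, any set of prior probability $o(\pi_n/\log n)$ has vanishing posterior probability.

*Step 2: localization.* Put $T:=\lceil\log^2n\rceil$ and $\bar v:=Cv\log n$, with $C$ large. Let $\mathcal B$ be the set of those $G$ for which

- the moments of orders up to $2N$ are within $\bar v$ of those of $H^*$;
- the mass outside the $T$ heaviest atoms is at most $n^{-2}$.

Each of these moments has an unbiased estimator that is a polynomial in $Y_1$, with variance bounded uniformly in $G$. The median of $T$ block means estimates it to within $\bar v/4$, except with probability $e^{-cT}$. This gives a test of $H_n$ against the failure of the first condition, with both errors $O(e^{-cT})$. By stick-breaking and Markov's inequality, the second condition fails with prior probability at most $n^2\{A/(A+1)\}^T$. As $\pi_n$ is only polynomially small, (6) shows that $G\in\mathcal B$ whp.

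Call an atom *visible* if its mass is at least $n^{-2}$. On $\mathcal B$ there are at most $T+1$ visible atoms, and the other atoms have total mass $O(v)$. Put

$$Q(x):=\prod_{i\le J}(x-z_i)^2,\qquad p(x):=(x^2-d^2)^2Q(x),\qquad\ell:=n^{-\zeta/5},$$

and note that $d=o(\ell)$. The polynomial $p\ge0$ has degree $2N$ and vanishes on the support of $H^*$, so $\int p\,dG\lesssim\bar v$ on $\mathcal B$. For $j\le3$, it follows that

$$\int_{|x|>\ell}|x|^jQ\,dG\lesssim\bar v/\ell^4=o(d^3).$$

Compare $\int x^jQ\,dG$ with $\int x^jQ\,dH^*$. Uniformly on $\mathcal B$, the visible atoms $w_i\delta_{\theta_i}$ in $[-\ell,\ell]$ satisfy

$$\Big(\sum_iw_iQ(\theta_i)(\theta_i/d)^j\Big)_{j=0,1,2,3}\longrightarrow\ \omega\,Q(0)\,(1,0,1,0). \tag{7}$$

In particular, there are at least two of them. A two-point law whose mean, variance and third moment tend to $0$, $1$ and $0$ has weights tending to $1/2$. Also $Q\to Q(0)>0$ uniformly on $[-\ell,\ell]$. So if there are exactly two such atoms, both masses tend to $\omega/2$, as required. It remains to exclude the event $\mathcal E\subset\mathcal B$ that there are at least three.

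*Step 3: the cost of a third atom.* By (7), on $\mathcal B$ some pair of visible atoms in $[-\ell,\ell]$ has $w_iw_j(\theta_i-\theta_j)^2\gtrsim d^2/T^2$. Next, $H$ is determined by its first $2N$ moments, so $G\to H$ weakly, uniformly on $\mathcal B$. Hence a small fixed neighborhood of each $z_i$ contains an atom of mass $\gtrsim1/T$. Mark these $J$ atoms and the pair. The $N$ marked atoms satisfy

$$\prod_iw_i^2\prod_{i<j}(\theta_i-\theta_j)^4\gtrsim d^4T^{-2N}, \tag{8}$$

and on $\mathcal E$ an unmarked visible atom remains in $[-\ell,\ell]$.

Write $G=\Gamma/|\Gamma|$ and also require $1\le|\Gamma|\le1+\bar v$. This multiplies the prior probability of $\mathcal E$ by a factor comparable to $\bar v$. The moments of $\Gamma$ of orders $0,\ldots,2N$ are then within $O(\bar v)$ of those of $H^*$, and (8) still holds. Apply the Mecke formula to the marked atoms, and call the remaining process $\Gamma'$.

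For fixed $\Gamma'$, the vector $(\sum_iw_i\theta_i^j)_{0\le j<2N}$ of the marked atoms lies in a cube of side $O(\bar v)$. This vector determines the marked atoms up to permutation. Its Jacobian is the confluent Vandermonde determinant $\prod_iw_i\prod_{i<j}(\theta_i-\theta_j)^4$, and the intensity is at most a constant times $\prod_iw_i^{-1}$. By (8), the integral over the marked atoms is $\lesssim\bar v^{2N}T^{2N}d^{-4}$.

The process $\Gamma'$ must satisfy $\int p\,d\Gamma'\lesssim\bar v$ and have a visible atom in $[-\ell,\ell]$. By Markov's inequality and the Mecke formula, the probability of this is at most a constant times

$$\mathbb Ee^{-\int p\,d\Gamma'/\bar v}\ \gamma([-\ell,\ell])\int_{n^{-2}}^\infty\frac{e^{-w}}w\,dw\ \lesssim\ \bar v^A\,e^{-\int\log p\,d\gamma}\,\ell\log n .$$

The integral $\int\log p\,d\gamma$ is bounded below uniformly in $d$, because $\gamma$ has a bounded density. Altogether,

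$$\Pi(\mathcal E)\lesssim\bar v^{2N-1+A}\,d^{-4}\,T^{2N}\,\ell\log n\le\pi_n\,n^{-\zeta/5}(\log n)^{O(1)}=o(\pi_n/\log n).$$

By Step 1, the posterior probability of $\mathcal E$ vanishes. □

*Proof of Proposition 2.* Start from $H^{(0)}=\delta_0$, $n_0=1$ and $r_0=a$. Given $H^{(j-1)}$, apply Lemma 4 with $H=H^{(j-1)}$ and $\xi=1/j$. Choose $n_j>n_{j-1}$ so large that the expected posterior probability of the event in the lemma is at least $1-1/j$, and that the corresponding values of $r$ and $m$ satisfy

$$r_j\le r_{j-1}/2,\qquad m_j\le2^{-j}\min\{1-w,\,n_{j-1}^{-2}\}.$$

Let $H^{(j)}$ be the corresponding measure $H_{n_j}$, and define

$$G_0:=\Big(1-\sum_jm_j\Big)\delta_0+\sum_j\frac{m_j}2(\delta_{-r_j}+\delta_{r_j}).$$

Then $G_0\{0\}\ge w$. The bound on the mass near zero holds because $m_j=r_j^\kappa$ and the $r_j$ decrease at least geometrically.

The total variation distance between $G_0$ and $H^{(j)}$ is at most $n_j^{-2}$. So the laws of $Y^{(n_j)}$ under these two mixing distributions differ by at most $1/n_j$. Since $H^{(j-1)}\{0\}\to G_0\{0\}$, the splitting assertion follows.

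Finally, write $w_0=G_0\{0\}\ge2/3$. Along $(n_j)$, for every $\xi>0$, whp $S(G)\le w_0^2/2+(1-w_0)^2+\xi$. On the other hand, $w_0^2/2+(1-w_0)^2<w_0^2\le S(G_0)$. Thus the posterior is inconsistent for $S(G_0)$ and does not recover the atoms. □

## References

[1] Ascolani, F.: Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109 (2026)

[2] Ascolani, F., Lijoi, A., Rebaudo, G., Zanella, G.: Clustering consistency with Dirichlet process mixtures. Biometrika **110**(2), 551–558 (2023)

[3] Dümbgen, L., Freitag, S., Jongbloed, G.: Consistency of concave regression with an application to current-status data. Math. Methods Statist. **13**, 69–81 (2004)

[4] Ethier, S.N., Kurtz, T.G.: Convergence to Fleming-Viot processes in the weak atomic topology. Stochastic Process. Appl. **54**(1), 1–27 (1994)

[5] Gao, F., van der Vaart, A.: Posterior contraction rates for deconvolution of Dirichlet-Laplace mixtures. Electron. J. Statist. **10**(1), 608–627 (2016)

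[6] Ghosal, S., van der Vaart, A.: Fundamentals of Nonparametric Bayesian Inference. Cambridge University Press, Cambridge (2017)

[7] Heinrich, P., Kahn, J.: Strong identifiability and optimal minimax rates for finite mixture estimation. Ann. Statist. **46**(6A), 2844–2870 (2018)

[8] Last, G., Penrose, M.: Lectures on the Poisson Process. Cambridge University Press, Cambridge (2017)

[9] Miller, J.W., Harrison, M.T.: Inconsistency of Pitman-Yor process mixtures for the number of components. J. Mach. Learn. Res. **15**, 3333–3370 (2014)

[10] Nguyen, X.: Convergence of latent mixing measures in finite and infinite mixture models. Ann. Statist. **41**(1), 370–400 (2013)

[11] Pitman, J.: Poisson-Dirichlet and GEM invariant distributions for split-and-merge transformations of an interval partition. Combin. Probab. Comput. **11**(5), 501–514 (2002)

[12] Rousseau, J., Mengersen, K.: Asymptotic behaviour of the posterior distribution in overfitted mixture models. J. R. Stat. Soc. Ser. B **73**(5), 689–710 (2011)

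[13] Rousseau, J., Scricciolo, C.: Wasserstein convergence in Bayesian and frequentist deconvolution models. arXiv:2309.15300 (2023)

[14] Scricciolo, C.: On deconvolution of Dirichlet-Laplace mixtures. Working Paper 6, Department of Economics, University of Verona (2016)

[15] Watson, G.S., Leadbetter, M.R.: On the estimation of the probability density, I. Ann. Math. Statist. **34**(2), 480–491 (1963)

[16] Wu, Y., Yang, P.: Optimal estimation of Gaussian mixtures via denoised method of moments. Ann. Statist. **48**(4), 1981–2007 (2020)

[17] Local latent recovery in infinite Gaussian mixtures: sharp near-polynomial rates. arXiv:2612.13478 (2026)
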